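\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\LN}{\mathcal{L}_{\rm NML}}
\newcommand{\LD}{\mathcal{L}_{\rm DNML}}
\newcommand{\pD}{p_{\rm DNML}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\z}{{\bm z}}
\newcommand{\w}{{\bm w}}

\title{One Inequality for False Novelty and False Reliability\\
in MDL-Guided Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a single short proof of the two error bounds of Nakagawa and
Yamanishi for MDL-guided novelty generation. In either kind of error, a
code designed for the true model loses a comparison with a competing
code. Wherever this happens, the true density is the smaller of two
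explicit functions. Bounding their minimum by the second function gives
the false novelty theorem, and bounding it by their geometric mean gives
the false reliability theorem. Both bounds are obtained with the original
constants, for all sample sizes and all real thresholds. The ingredients
are classical; the simplification is that one comparison replaces two
separate calculations. As a supplement, we bound the reliability exponent
from below in terms of the two source distributions alone.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A generator of novel data needs a rule for deciding which candidates to
keep. Nakagawa and Yamanishi~\cite{ny26} base such a rule on the Minimum
Description Length (MDL) principle. They embed a graph in a latent space,
fit a finite mixture model (FMM), and keep a candidate set of latent
points if it passes two tests. The {\em novelty} test compares it with
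each component, and the {\em reliability} test compares it with the whole
mixture. Their main result, Theorems 5.1 and 5.2 of~\cite{ny26}, bounds
the probability of passing each test wrongly.

The two bounds look different and were proved by different calculations.
Our first aim is to obtain both from one inequality. Our second is to
clarify when the bounds are informative.

\subsection{Significance and Novelty}

A) {\em One Argument for Both Errors}.
In~\cite{ny26}, the novelty proof combines a union bound, a chain of
code-length inequalities, and the Kraft inequality. The reliability proof
derives a second chain, turns it into a bound on a density ratio, and
inserts the square root of that ratio into the error integral. Here both
theorems are substitutions into Lemma~\ref{lem}, which is proved in one
line. There is no second chain and no density ratio.

B) {\em Full Strength with Fewer Ingredients}.
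For a fixed source component, no union bound is needed, and the sum in
the novelty bound shrinks to one term. The reliability bound uses no
property of the code for the pooled data, not even its normalization.

C) {\em An Explicit Rate}.
The reliability exponent in~\cite{ny26} involves a density on the entire
sample. Proposition~\ref{prop-rate} bounds it by a quantity computed from
one observation. This supplement plays no part in the main proof.

\subsection{Related Work}

The closest earlier results concern MDL change detection. The comparison
of pooled and separate code-lengths is the MDL change statistic
of~\cite{ym16}. Type I and Type II bounds of the present form appear in
Yamanishi and Fukushima~\cite[Theorem 3.1]{yf18}, and for latent variable
models in Fukushima and Yamanishi~\cite[Theorem IV.1]{fy20}. To our
knowledge, this line of work treats the two errors by separate
calculations, as~\cite{ny26} does.

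The pointwise comparison in Lemma~\ref{lem} is the one behind Barron's
no-hypercompression inequality (see~\cite{gwd}). Dominating an unknown
density by the maximized likelihood is used in the MDL proofs above and
in universal inference~\cite{wrb20}. Bounding a minimum of two densities
by a geometric mean is the classical route to the Bhattacharyya and
Chernoff bounds on the Bayes error~\cite{kailath,hr70}. We claim none of
these devices as new. Our observation is that the comparison used for
the first error, with the two codes exchanged, also settles the second.

\section{Overall Flow of the Proof}

Each test compares a {\em pooled} code, which encodes old and new data
together, with a {\em split} code, which encodes them separately. The
proof has two steps.

1) {\em Comparison step}: One of the two codes is built on a model that
contains the truth. It is the pooled code for false novelty and the split
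code for false reliability. This bounds the error by an integral
$\int\min\{u,v\}$.

2) {\em Evaluation step}: We use $\min\{u,v\}\le v$ for novelty and
$\min\{u,v\}\le\sqrt{uv}$ for reliability.

\section{MDL-Guided Sampling}

This section recalls the definitions of~\cite{ny26}. Logarithms are
natural and $\oplus$ denotes concatenation. Densities are relative to a
$\sigma$-finite measure on the latent space $\mathcal Z$, integrals over
labels are sums, and null sets are ignored. Maximized likelihoods are
taken to be measurable.

\subsection{Preliminary 1: NML Code-length}

For a class $\{p_\theta\}$ of i.i.d.\ models, the normalized maximum
likelihood (NML) code-length~\cite{shtarkov} of $\z\in\mathcal Z^m$ is
defined by
\begin{equation}\label{nml}
C_m\,e^{-\LN(\z)}=\sup_\theta p_\theta(\z),
\qquad C_m=\int\sup_\theta p_\theta(\z)\,d\z .
\end{equation}
The definition presupposes $C_m<\infty$. The empty sequence has
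code-length $0$, and $C_0=1$. As in~\cite{ny26}, we allow $C_m$ to be
replaced throughout by a finite upper bound. In either case
$\int e^{-\LN}\le1$.

\subsection{Preliminary 2: DNML Code-length for FMMs}

Let $\w\in\mathcal W^m$ be cluster labels from a finite set $\mathcal W$,
and let $\z_j$ be the part of $\z$ with label $j$. The complete variable
FMM is $p_\theta(\z,\w)=p_\pi(\w)\prod_jp_{\theta_j}(\z_j)$, where
$p_\pi$ is an i.i.d.\ multinoulli law. The decomposed NML (DNML)
code-length~\cite{dnml} is
\[
\LD(\z,\w)=\LN(\w)+\sum_{j\in\mathcal W}\LN(\z_j).
\]
Write $C_m(k)$ for the constant in (\ref{nml}) for the multinoulli class
on $k$ labels. The definition then reads
\begin{equation}\label{dnml}
\Gamma(\w)\,e^{-\LD(\z,\w)}=\sup_\theta p_\theta(\z,\w),
\qquad
\Gamma(\w)=C_m(|\mathcal W|)\prod_{j\in\mathcal W}C_{|\z_j|}.
\end{equation}

\subsection{Conditions for MDL-guided sampling}

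The existing data $(\z,\w)$ have size $n$, label set
$\mathcal W=\{1,\dots,k\}$, and clusters $\z_i$ of sizes $n_i$. The
candidate $(\z',\w')$ has size $n'$ and a finite label set $\mathcal W'$.
The pooled data have size $N=n+n'$ and label set
$\mathcal W\cup\mathcal W'$. Thus both shared and new labels are covered.
Fix $\epsilon_1,\epsilon_2\in\mathbb R$.

\medskip\noindent
{\bf Novelty condition}: for every $i\in\{1,\dots,k\}$,
\begin{equation}\label{nov}
\LN(\z_i\oplus\z')>\LN(\z_i)+\LN(\z')+(n_i+n')\epsilon_1 .
\end{equation}
{\bf Reliability condition}:
\begin{equation}\label{rel}
\LD(\z,\w)+\LD(\z',\w')\ge
\LD(\z\oplus\z',\w\oplus\w')-2N\epsilon_2 .
\end{equation}

\section{Theoretical Analysis}\label{theory}

Each condition says that one code-length is at least another plus a
constant. The following inequality bounds the probability of such an
event.

\begin{lemma}\label{lem}
Let the data have density $p$. Let $L,L'$ be measurable functions with
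values in $(-\infty,\infty]$, and suppose that $p\le Ke^{-L}$ for a
constant $K>0$. Then, for every $t\in\mathbb R$,
\begin{equation}\label{key}
\Prob[L\ge L'+t]\le\int\min\bigl\{p,\;Ke^{-t}e^{-L'}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
On the event, $p\le Ke^{-L}\le Ke^{-t}e^{-L'}$, so the minimum equals
$p$. Integrate.
\end{proof}

False novelty, denoted by $\mathcal E_1$, means that the novelty
condition holds although $\z_i\oplus\z'$ is an i.i.d.\ sample from
$p_{\theta_i}$ for some $i$. The sizes $n_i$ and $n'$ are fixed.

\begin{theorem}[Probability of False Novelty; Theorem 5.1
of~\cite{ny26}]\label{thm-nov}
If $i$ is such an index, then
\[
\Prob[\mathcal E_1]\le C_{n_i+n'}\,e^{-(n_i+n')\epsilon_1}
\le\sum_{j=1}^k\exp\bigl(-(n_j+n')\epsilon_1+\log C_{n_j+n'}\bigr).
\]
\end{theorem}

\begin{proof}
Apply (\ref{key}) to the $i$th inequality in (\ref{nov}), with $L$ the
pooled code-length, $L'$ the split code-length, and
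$t=(n_i+n')\epsilon_1$. By (\ref{nml}) we may take $K=C_{n_i+n'}$. The
minimum is at most $Ke^{-t}e^{-\LN(\z_i)}e^{-\LN(\z')}$, whose integral
is at most $Ke^{-t}$.
\end{proof}

The sum also covers a source index chosen at random, even after seeing
$\z$. To see this, draw one independent candidate from each component
and let $\z'$ be the chosen one. Acceptance requires that some candidate
$j$ satisfy the $j$th inequality in (\ref{nov}), and the proof bounds
that event by the $j$th summand.

False reliability, denoted by $\mathcal E_2$, means that (\ref{rel})
holds although $(\z,\w)$ and $(\z',\w')$ are independent samples from
FMMs $p_\theta$ and $p_{\theta'}$ with $\theta\ne\theta'$. Write
$p_\theta\otimes p_{\theta'}$ for the joint density of all $N$
observations, extended by zero to the pooled label set, and put
\[
\pD=e^{-\LD(\z\oplus\z',\,\w\oplus\w')},\qquad
{\rm d}(p_1,p_2)=-\frac1{2N}\log\int\sqrt{p_1p_2}.
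\]
Let $\bar C_n$ and $\bar C'_{n'}$ bound $\Gamma(\w)$ and $\Gamma(\w')$
over label sequences of positive probability. The choice in~\cite{ny26}
is $\bar C_n=\sup_\w\Gamma(\w)$, and the candidate's constant is written
there as $C_{n'}$. For a single-label candidate, as prescribed there,
$\Gamma(\w')$ is exactly the $C_{n'}$ of (\ref{nml}).

\begin{theorem}[Probability of False Reliability; Theorem 5.2
of~\cite{ny26}]\label{thm-rel}
\[
\Prob[\mathcal E_2]\le
\exp\Bigl[-2N\,{\rm d}(\pD,\,p_\theta\otimes p_{\theta'})
+\tfrac12\log\bigl(\bar C_n\bar C'_{n'}\bigr)+N\epsilon_2\Bigr].
\]
\end{theorem}

\begin{proof}
Apply (\ref{key}) to (\ref{rel}), with $p=p_\theta\otimes p_{\theta'}$,
$L$ the split code-length, $L'$ the pooled code-length, and
$t=-2N\epsilon_2$. By (\ref{dnml}) we may take $K=\bar C_n\bar C'_{n'}$.
The minimum is at most the geometric mean
$\sqrt K\,e^{N\epsilon_2}\sqrt{p\,\pD}$, whose integral is the stated
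bound.
\end{proof}

This completes the proof of the main result of~\cite{ny26}. The
normalization of $\pD$, which is invoked there, was not used. Hence
Theorem~\ref{thm-rel} remains true for any measurable pooled code-length
$L'$, with $e^{-L'}$ in place of $\pD$.

\section{Supplementary Results}

Nothing in Section~\ref{theory} depends on the results below.

\subsection{An Explicit Reliability Exponent}

Theorem~\ref{thm-rel} gives exponential decay once its Bhattacharyya
distance is known to be large enough. Let
$\beta=\sum_w\int\sqrt{p_\theta(z,w)p_{\theta'}(z,w)}\,dz$ be the
affinity of the sources for one observation. Then $\beta<1$ exactly when
the two laws differ.

\begin{proposition}\label{prop-rate}
With $m=\min\{n,n'\}$,
\[
2N\,{\rm d}(\pD,\,p_\theta\otimes p_{\theta'})
\ge\frac m2\log\frac2{1+\beta^2}.
\]
\end{proposition}

Appendix~\ref{app-rate} gives the proof. Suppose that the sources are
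fixed and distinct, that $m\ge cN$ for some $c>0$, and that
$\log(\bar C_n\bar C'_{n'})=o(N)$. It follows that $\Prob[\mathcal E_2]$
decays exponentially in $N$ for every fixed
$\epsilon_2<\frac c2\log\frac2{1+\beta^2}$.

\subsection{Two Degenerate Cases}

The sampler of~\cite{ny26} gives the whole candidate one new label. If
the pooled code keeps this label, the reliability test ignores the
candidate's values.

\begin{proposition}\label{prop-fresh}
If $\mathcal W'=\{k+1\}$, the pooled DNML code-length minus the split
DNML code-length is almost surely equal to
\[
n\log\frac Nn+n'\log\frac N{n'}+\log\frac{C_N(k+1)}{C_n(k)} .
\]
\end{proposition}

Appendix~\ref{app-fresh} gives the proof. In this case
$\Prob[\mathcal E_2]$ is $0$ or $1$, which is why we allowed shared
labels in Theorem~\ref{thm-rel}. This observation concerns the printed
definitions, and we make no claim about the implementation used
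in~\cite{ny26}.

The second case concerns the finiteness presupposed by (\ref{nml}).

\begin{proposition}\label{prop-vmf}
For the von Mises--Fisher class on $\mathbb S^{d-1}$, $d\ge2$, with
unrestricted mean direction and concentration, $C_m=\infty$ for every
$m\ge1$.
\end{proposition}

Appendix~\ref{app-vmf} gives the proof. Thus the finite bound in
Proposition 4.1 of~\cite{ny26} cannot hold for the unrestricted class.
Neither theorem relies on that proposition, but applying them to this
class requires a restriction. It suffices to bound the concentration and
to confine the mean and variance of the Gaussian radius to a compact
subset of $\mathbb R\times(0,\infty)$. Then $\sup_\theta p_\theta(z)$ is
integrable, and $C_m\le C_1^m<\infty$.

\section{Conclusion}

The false novelty and false reliability bounds are two evaluations of the
same integral (\ref{key}). Their proof needs only the definitions of the
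code-lengths and two elementary bounds on a minimum.

The gain is one of economy rather than technique. The earlier proofs were
already short, and for Theorem~\ref{thm-nov} alone with $k=1$ our
argument is in substance the known one. Like~\cite{ny26}, we analyze
samples drawn from the model. The dependence introduced by learning the
embedding and the clusters from the same data remains to be studied.

\appendix

\section{Proof of Proposition \ref{prop-rate}}\label{app-rate}

Averaging over swaps within pairs is a standard device in two-sample
testing; see~\cite[Section 6]{ramdas26} for a recent use with relative
entropy. We apply it to square roots of densities.

\begin{proof}
Put $f=\sqrt{p_\theta}$ and $g=\sqrt{p_{\theta'}}$ for one labelled
observation. These are unit vectors in $L^2$ with
$\langle f,g\rangle=\beta$. Put $F=f^{\otimes n}\otimes g^{\otimes n'}$
and $h=\sqrt{\pD}$. Integrating $\pD$ cluster by cluster and then summing
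over labels gives $\|h\|\le1$. Moreover, $h$ is invariant under
permutations of the $N$ labelled observations.

Pair position $l$ with position $n+l$ for $l=1,\dots,m$. Let $\bar F$ be
the average of $F$ over the $2^m$ permutations that swap a subset of
these pairs. Then $\bar F$ is a tensor product of unit vectors and $m$
factors $(f\otimes g+g\otimes f)/2$. Each of these $m$ factors has
squared norm $(1+\beta^2)/2$. The invariance of $h$ and the
Cauchy--Schwarz inequality give
\[
e^{-2N{\rm d}(\pD,\,p_\theta\otimes p_{\theta'})}
=\langle h,F\rangle=\langle h,\bar F\rangle\le\|\bar F\|
=\Bigl(\frac{1+\beta^2}2\Bigr)^{m/2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop-fresh}}\label{app-fresh}

\begin{proof}
The pooled clusters are $\z_1,\dots,\z_k,\z'$. Their NML code-lengths are
almost surely finite and cancel those in the split code. Since
$\LN(\w')=0$, the difference is
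\[
\LN(\w\oplus\w')-\LN(\w)
=\sum_{j:\,n_j>0}n_j\Bigl(\log\frac N{n_j}-\log\frac n{n_j}\Bigr)
+n'\log\frac N{n'}+\log\frac{C_N(k+1)}{C_n(k)} .
\]
The sum equals $n\log(N/n)$.
\end{proof}

\section{Proof of Proposition \ref{prop-vmf}}\label{app-vmf}

\begin{proof}
Take $M$ disjoint open caps $U_1,\dots,U_M$ with centers
$\mu_1,\dots,\mu_M$. Let $P_{\mu,\lambda}$ have density proportional to
$e^{\lambda\mu^\top\phi}$. Restricting the integral in (\ref{nml}) to the
disjoint sets $U_j^m$ gives
\[
C_m\ge\sum_{j=1}^MP_{\mu_j,\lambda}(U_j)^m .
\]
As $\lambda\to\infty$, the law $P_{\mu_j,\lambda}$ concentrates at
$\mu_j$, so the right-hand side tends to $M$. Since $M$ is arbitrary,
$C_m=\infty$.
\end{proof}

\end{document}
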